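\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Sharp estimates for exponential moments of additive functionals with respect to the $\mathrm{Sine}_\beta$ process: the sub-Poissonian regime ends at $\beta=4$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every $\beta>0$ we estimate the exponential moments of centred additive functionals of the $\mathrm{Sine}_\beta$ process over an interval of length $L$. The functionals are sums of a bounded Borel function over particles and of a finite-range $C^3$ function over pairs of particles. For small $\lambda$ and all $L\ge1$, the logarithm of the exponential moment with parameter $\lambda$ is at most a constant times $L\lambda^2$ if $\beta<4$, $L\lambda^2\log(1/|\lambda|)$ if $\beta=4$, and $L|\lambda|^{\beta/(\beta-2)}$ if $\beta>4$. The potential $\cos2\pi x$ attains these orders as $L\to\infty$. Thus the sub-Poissonian estimate holds for this class exactly when $\beta<4$. The role of negative associations is played by a H\"older inequality over consecutive intervals of equal length, valid for all $\beta$, whose constants do not depend on that length.
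\end{abstract}

\section{Introduction and statement of the main results}

Let $\Prob_\beta$ be the $\mathrm{Sine}_\beta$ process \cite{KS,VV09}, normalized to have intensity one, and let $\E$ be the corresponding expectation. For a configuration $X\subset\R$ we write $\#_I(X)$ for the number of its particles in $I$, and for real functions $f$ and $q$ we set
\[
\bS_f(X)=\sum_{x\in X}f(x),\qquad \bS_q(X)=\sum_{x,y\in X}q(x,y).
\]

Bufetov \cite{Buf} showed that $\#_I^2$ has sub-Poissonian tails under determinantal and symplectic Pfaffian processes with entire kernels of finite order. To treat functionals spread over many intervals he used the negative associations of determinantal processes. He asked what happens for general $\beta$, in particular for $\beta=4$, and conjectured that decay of correlations can take the place of negative associations. The latter certainly fail for $\beta>2$, see \eqref{eq:two-point} below.

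We consider this question in its strong form. A bound doubly exponential in the length $L$ of the support, such as the one in \cite{Buf}, follows from the one-interval estimate by Jensen's inequality. For independent intervals one would have much more:
\begin{equation}\label{eq:subP}
\log\E e^{\lambda(\bS-\E\bS)}\le CL\bigl(e^{C|\lambda|}-1-C|\lambda|\bigr),\qquad \lambda\in\R,\ L\ge1 .
\end{equation}
This compares $\bS$ with a multiple of a centred Poisson variable of parameter $CL$. We determine for which $\beta$ the estimate \eqref{eq:subP} is true, and what replaces it when it is false.

Let $\mathcal A(L,R)$ be the class of functionals $\bS=\bS_f+\bS_q$ such that
\begin{itemize}
\item $f$ is a Borel function supported in $[0,L]$, and $|f|\le1$;
\item $q\in C^3(\R^2)$ is supported in $\{(x,y)\in[0,L]^2:|x-y|\le R\}$, and its partial derivatives of orders $0,\dots,3$ are bounded by $1$.
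\end{itemize}
For $0<\lambda\le1$ and $\ell\ge1$ put
\[
\Theta_\beta(\lambda)=\begin{cases}\lambda^2,&\beta<4,\\ \lambda^2\log(e/\lambda),&\beta=4,\\ \lambda^{\beta/(\beta-2)},&\beta>4,\end{cases}
\qquad
v_\beta(\ell)=\begin{cases}\ell,&\beta<4,\\ \ell\log(e\ell),&\beta=4,\\ \ell^{2-4/\beta},&\beta>4.\end{cases}
\]
Note that $\lambda^2v_\beta(\ell)\asymp1$ implies $1/\ell\asymp\Theta_\beta(\lambda)$.

\begin{theorem}\label{thm:main}
For any $\beta>0$ and $R\ge1$ there is a constant $C$ such that for all $L\ge1$ and all $\bS\in\mathcal A(L,R)$ we have
\[
\log\E e^{\lambda(\bS-\E\bS)}\le
\begin{cases}CL\,\Theta_\beta(|\lambda|),&0<|\lambda|\le1,\\ CL\,e^{C|\lambda|},&|\lambda|\ge1.\end{cases}
\]
\end{theorem}

\begin{theorem}\label{thm:sharp}
For any $\beta>0$ there is $c>0$ such that for $0<|\lambda|\le1$ we have
\[
\liminf_{L\to\infty}\frac1L\log\E\exp\Bigl(\lambda\sum_{x\in X\cap[0,L]}\cos2\pi x\Bigr)\ge c\,\Theta_\beta(|\lambda|).
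\]
\end{theorem}

So \eqref{eq:subP} holds on $\mathcal A(L,R)$ if and only if $\beta<4$. The symplectic sine-process is the critical case and violates \eqref{eq:subP} by one logarithm. The two theorems also give, up to constant factors, the free energy of the log-gas in the weak commensurate potential $\lambda\cos2\pi x$. By Chebyshev's inequality, Theorem~\ref{thm:main} implies that for $0<t\le1$
\[
\Prob_\beta\bigl(|\bS-\E\bS|\ge tL\bigr)\le2\exp\bigl(-cL\,t^{\max(2,\beta/2)}\bigr),\qquad\beta\ne4,
\]
with $t^2/\log(e/t)$ in place of the power of $t$ when $\beta=4$. Two special cases admit stronger statements. Translation-invariant $C^1$ pair potentials of finite range obey \eqref{eq:subP} for \emph{every} $\beta$ (Proposition~\ref{prop:TI}). For $\beta=4$, the function $q$ need only be bounded and Borel (Proposition~\ref{prop:sympl}).

Our substitute for negative associations is the following inequality. It requires neither monotonicity nor smoothness.

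\begin{theorem}\label{thm:dec}
For any $\beta>0$ there are constants $p,C\ge1$ with the following property. Let $\ell,n$ be positive integers and $I_k=[k\ell,(k+1)\ell]$. For $0\le k<n$ let $H_k$ be a Borel function of $X\cap I_k$ with $0\le H_k\le(\ell+\#_{I_k})^2$. Then
\[
\E\exp\Bigl(\frac1p\sum_{k=0}^{n-1}H_k\Bigr)\le C^n\prod_{k=0}^{n-1}\bigl(\E e^{H_k}\bigr)^{1/p}.
\]
\end{theorem}

The essential point is that $p$ and $C$ do not depend on $\ell$. This permits an induction on scales which turns variance bounds for sums of local functionals into bounds for exponential moments (Proposition~\ref{prop:boot}). In this sense decay of correlations does replace negative associations, at every temperature.

Here is an informal explanation of the exponents. In Haldane's description \cite{Hal}, the density of the gas contains a term $\cos(2\pi x+h(x))$ with a logarithmically correlated phase $h$. The sum of $\cos2\pi x$ over the particles in a block of length $\ell$ is then of size $v_\beta(\ell)^{1/2}$. Moving the block by half a spacing reverses the sign of this sum and costs a bounded amount of entropy. Hence the potential can align the blocks as soon as $\lambda^2v_\beta(\ell)\asymp1$, and it gains a bounded amount of free energy per block. The exponent $\beta/(\beta-2)=(1-2/\beta)^{-1}$ is the one that scaling predicts for the boundary sine-Gordon model \cite{FSW}.

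For $\beta=2$, concentration estimates follow from negative dependence \cite{Lyons,PP}. For general $\beta$, overcrowding of one interval was studied by Holcomb and Valk\'o \cite{HV}, and a local law is proved in \cite{BSZ}. The large deviation principle of Lebl\'e and Serfaty \cite{LS} and the uniqueness theorem of Erbar, Huesmann and Lebl\'e \cite{EHL} concern the extensive regime considered here, but do not give its dependence on $\lambda$. Decay of correlations was obtained by Qu and Valk\'o \cite{QV} and by Dumaz and Malvy \cite{DM}. The pair correlation function $\rho_2$ is bounded \cite[Theorem 1]{QV}, and Assiotis \cite[Theorem 1.1]{As} proved that, as $r\to\infty$,
\begin{equation}\label{eq:two-point}
\rho_2(r)-1=\begin{cases}O(r^{-2}),&\beta\le2,\\ (A_\beta\cos2\pi r+o(1))\,r^{-4/\beta},&\beta>2,\end{cases}
\qquad A_\beta>0 .
\end{equation}
We use \eqref{eq:two-point} for the variance of one-particle functionals. Asymptotics of correlations of a fixed order do not by themselves control exponential moments as $L\to\infty$. To our knowledge, no bound of the correct order in both $L$ and $\lambda$ was available for general $\beta$.

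Theorem~\ref{thm:dec} is proved in Sections~\ref{sec:var}--\ref{sec:dec}. We write an exponential moment as a maximum over triangular maps, cut the optimal map into local pieces, and pass from labels of particles to their positions. Sections~\ref{sec:boot} and~\ref{sec:variance} contain the induction on scales and the variance estimate, which together prove Theorem~\ref{thm:main}. We then turn to the special cases; the last of them is Theorem~\ref{thm:sharp}. Unless indicated otherwise, the positive constants $c,C$ depend only on $\beta$ and $R$.

\section{Beginning of the proof of Theorem~\ref{thm:dec}: triangular maps and a variational formula}\label{sec:var}

Let $\Omega_N$ be the set of strictly increasing sequences $(x_i)_{i\in\Z}$ with $x_0=0$ and $x_{i+N}=x_i+N$. Let $\sP$ be the probability measure on $\Omega_N$ whose density in the coordinates $x_1,\dots,x_{N-1}$ is proportional to $e^{-V}$, where
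\[
V(x)=-\beta\sum_{0\le i<k<N}\log\sin\frac{\pi(x_k-x_i)}N .
\]
Under $\sP$ the gaps $x_i-x_{i-1}$ form a stationary sequence of mean one. Let $\Prob^{(N)}$ be the law of the set $\{x_i+t\}$, with $t$ independent and uniform on $[0,N)$. This is the circular $\beta$-ensemble, and $\Prob^{(N)}\to\Prob_\beta$ weakly \cite{KS}. Its Palm measure is $\sP$: for a non-negative function $G$ of an increasing sequence,
\begin{equation}\label{eq:Campbell}
\int_\R\sE\, G(x+t)\,dt=\E^{(N)}\sum_{x}G(x),
\end{equation}
where the sum is over all increasing enumerations of $X$ by $\Z$. All constants below are independent of $N$.

A \emph{segment} is an interval of labels $J=[i,k]$ with $i<k$. We write $|J|=k-i$ and $x(J)=x_k-x_i$. The partial fraction expansion of $\sin^{-2}$ gives, for $N$-periodic $w$,
\begin{equation}\label{eq:Hess}
V''(x)(w,w)=\beta\sum_J\frac{w(J)^2}{x(J)^2}.
\end{equation}
Here and below, an unrestricted sum over $J$ runs over all segments modulo the shift by $N$.

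We call a Borel map $z\colon\Omega_N\to\Omega_N$ \emph{triangular} if for $1\le i<N$ the coordinate $z_i$ depends only on $x_1,\dots,x_i$ and is a locally absolutely continuous function of $x_i$ with $\partial_iz_i>0$ almost everywhere. Its \emph{cost} is the random variable
\[
D(z)=\beta\sum_J\phi\Bigl(\frac{z(J)}{x(J)}\Bigr)+\sum_{i=1}^{N-1}\phi(\partial_iz_i),\qquad\phi(r)=r-1-\log r\ge0 .
\]
The arguments of $\phi$ in this formula are called the \emph{ratios} of $z$. For a segment $W$, we let $D_W(z)$ be the sum of the terms with $J\subset W$ or $i\in W$.

The next formula is an analogue of that of Bou\'e and Dupuis \cite{BD}. Its proof is the usual transport computation for log-concave measures, cf.\ \cite{Tal,CE}. Convexity in the ordered positions was applied to $\mathrm{Sine}_\beta$ in \cite{EHL}.

\begin{proposition}\label{prop:var}
For every bounded Borel function $\Phi$ on $\Omega_N$,
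\[
\log\sE e^{\Phi}=\max_z\sE\bigl[\Phi(z)-D(z)\bigr],
\]
where the maximum is over triangular maps.
\end{proposition}

\begin{proof}
By \eqref{eq:Hess} and Taylor's formula,
\[
V(z)-V(x)-\sum_i\log\partial_iz_i=D(z)+\mathcal N(z-x),\qquad
\mathcal N(w)=\sum_i\bigl(w_i\,\partial_iV-\partial_iw_i\bigr).
\]
The functions $\partial_iV$ are $\sP$-integrable, and $z_i$ is bounded and increasing in $x_i$, so $\mathcal N(z-x)$ is integrable. Integrate by parts in $x_i\in(x_{i-1},x_{i+1})$. The density vanishes at both ends, and we get $\sE\mathcal N(z-x)=0$. A triangular map is injective, and changing the variables one at a time gives
\[
\sE\exp\bigl(\Phi(z)-D(z)-\mathcal N(z-x)\bigr)\le\sE e^\Phi .
\]
Jensen's inequality yields $\sE[\Phi(z)-D(z)]\le\log\sE e^\Phi$.

Now let $z$ be the Knothe--Rosenblatt map from $\sP$ to $e^\Phi\sP/\sE e^\Phi$, which matches the successive conditional distribution functions. The conditional densities are locally bounded above and away from zero, so $z$ is triangular in our sense. For this map the exponent in the last display equals $\log\sE e^\Phi$ almost surely, and equality holds.
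\end{proof}

\begin{lemma}\label{lem:apriori}
Put $\bar x^{\,r}_i=(x_i+\dots+x_{i+r-1})/r$. For integers $t\ge1$ and for $0<\eps<1$ we have
\begin{gather}
\Var_\sP(\bar x^{\,r}_k-\bar x^{\,r}_i)\le C(k-i)^2/r^2\qquad\text{if } r\le\min(N,k-i),\label{eq:BL}\\
\sP(|x_t-t|\ge\eps t)\le C_\eps e^{-c_\eps t},\label{eq:LLN}\\
\sP(x_t\le\eps t)\le(C\eps)^{\beta t(t+1)/2}.\label{eq:crowd}
\end{gather}
\end{lemma}

\begin{proof}
Linear functions of $x$ have log-concave laws. In particular, $x(J)/|J|$ has bounded moments of every order, and $\sP(x(J)\le s|J|)\le Cs$.

The difference in \eqref{eq:BL} equals $r^{-2}\sum x(J)$, the sum being over $r^2$ segments that are distinct modulo $N$. By the Brascamp--Lieb variance inequality \cite{BL}, formula \eqref{eq:Hess} and the Cauchy--Schwarz inequality, its variance is at most $\beta^{-1}r^{-4}\sum\sE\, x(J)^2$. This proves \eqref{eq:BL}.

Take $r=\lceil\eps t/4\rceil$. If $r>N$, the event in \eqref{eq:LLN} is empty. Otherwise use
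\[
\bar x^{\,r}_{t-r+1}-\bar x^{\,r}_0\le x_t\le\bar x^{\,r}_t-\bar x^{\,r}_{1-r}.
\]
Both bounds have mean within $\eps t/4$ of $t$ and variance at most $C_\eps$. Being log-concave, they have exponential tails, and \eqref{eq:LLN} follows.

For $t\ge N$ we have $x_t\ge t/2$, so in \eqref{eq:crowd} we may take $t<N$. Let $T=\frac12\beta t(t+1)\log(1/\eps)$. Since $\phi(r)\ge-1-\log r$, every triangular map satisfies
\[
T\one\{z_t\le\eps t\}-D(z)\le\beta\sum_{J\subset[0,t]}\Bigl(1+\log_+\frac t{x(J)}\Bigr).
\]
The right-hand side has expectation at most $Ct^2$. By Proposition~\ref{prop:var}, $e^T\sP(x_t\le\eps t)\le e^{Ct^2}$.
\end{proof}

From \eqref{eq:crowd} and \eqref{eq:Campbell} we obtain, for $L\ge1$ and $t\ge CL$,
\begin{equation}\label{eq:count}
\sP(x_t\le L)+\Prob^{(N)}(\#_{[0,L]}>t)\le e^{-ct^2}.
\end{equation}
Thus $\#_{[-L,L]}/L$ has bounded moments of every order under $\sP$, $\Prob^{(N)}$ and $\Prob_\beta$.

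\begin{lemma}\label{lem:crude}
For $\lambda\ge0$ and integer $L\ge1$ we have
\[
\log\E\exp\Bigl(\lambda\sum_{k=0}^{L-1}\#_{[k,k+1]}^2\Bigr)\le CLe^{C\lambda}.
\]
\end{lemma}

\begin{proof}
For $M\le N$ let $\Pi_M$ count the pairs $0\le i\le k<M$ with $x_k-x_i\le1$. We have
\[
\lambda\one\{z(J)\le1\}-\beta\phi\bigl(z(J)/x(J)\bigr)\le\lambda\one\{x(J)\le e^{1+\lambda/\beta}\}.
\]
Proposition~\ref{prop:var} and \eqref{eq:count} therefore give $\sE e^{4\lambda\Pi_M}\le e^{2aM}$ with $a=Ce^{C\lambda}$. If $\#_{[0,L]}=M$ and the first particle in $[0,L]$ has label $0$, then the sum in the lemma is at most $2\Pi_M$. By \eqref{eq:Campbell}, the Cauchy--Schwarz inequality and \eqref{eq:count}, its exponential moment under $\Prob^{(N)}$, $N>L$, is at most
\[
1+\sum_{M\ge1}\sqrt L\,e^{aM}\,\Prob^{(N)}(\#_{[0,L]}=M)^{1/2}\le e^{C(aL+a^2)} .
\]
It remains to let $N\to\infty$.
\end{proof}

\section{Localization of a triangular map}\label{sec:loc}

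In this section and the next, $\ell$ is an integer larger than a suitable $\ell_0(\beta)$, and $\eps=10^{-4}$. A sequence $x$ is \emph{regular} on a segment if $\bigl|x(J)-|J|\bigr|\le\ell/100$ for all its subsegments $J$. A segment $J$ is \emph{$\eps$-distorted} if $|J|\ge\eps\ell$ and $\bigl|x(J)-|J|\bigr|\ge\eps|J|$. Put $W=[-\ell,9\ell]$. We shall use the following observation.
\begin{equation}\label{eq:star}
\begin{gathered}
\text{If $x$ is not regular on $[0,8\ell]$, then $W$ contains}\\
\text{at least $\eps^2\ell^2$ segments that are $\eps$-distorted.}
\end{gathered}
\end{equation}
Indeed, take a segment that violates regularity. Move each of its ends by between $\eps\ell$ and $10\eps\ell$ labels, outwards if $x(J)>|J|$ and inwards otherwise. All the resulting segments are $\eps$-distorted.

The next proposition is the main step. It reproduces a triangular map on a block of labels, up to a translation prescribed modulo $1$, at a cost controlled by the cost near that block.

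\begin{proposition}\label{prop:loc}
Let $y$ be a triangular map, $\theta\in\R$, and $2\ell\le\nu\le N-40\ell$. There exist a triangular map $z$ and an event $\mathcal G$ with $\sP(\mathcal G^c)\le Ce^{-c\ell}$ such that
\begin{enumerate}
\item if $x\in\mathcal G$ and $y$ is regular on $\nu+[0,8\ell]$, then $z_i-y_i-\theta$ is one and the same integer for all $i\in\nu+[2\ell,6\ell]$;
\item $\sE D(z)\le C\,\sE D_{\nu+W}(y)+C$.
\end{enumerate}
\end{proposition}

\begin{proof}
Throughout the proof we write $i$ for the label $\nu+i$, and $D_W$ for $D_{\nu+W}(y)$. Let $\mathcal G$ be the event that
\[
|x_t-x_0-t|\le\eps^3\max(\ell,|t|)\quad\text{for all }t\in\Z .
\]
The bound on $\sP(\mathcal G^c)$ follows from \eqref{eq:LLN} for $|t|\ge\eps^4\ell$ and from monotonicity for smaller $|t|$. On $\mathcal G$ we have $x_0+20\ell\le N$.

\emph{Construction.} We define $z$ on the period $-\nu\le i\le N-\nu$ in four stages. Let $u=y-x$. Let $\sigma$ and $\tau$ be independent and uniform on $\{0,\dots,\ell-1\}$ and $\{6\ell+1,\dots,7\ell\}$, and let $\langle\cdot\rangle$ be the average over them. Put $\xi_a=\langle\one\{\sigma<a\le\tau\}\rangle$ and $\varrho(t)=\min(1,2t_+/\ell)$. Set
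\begin{align*}
z'_i&=x_i+\sum_{a\le i}\xi_a(u_a-u_{a-1}),\\
z''_i&=z'_i+\gamma\,\varrho(z'_i-z'_\ell),\\
z'''_i&=z''_i-\delta\,\varrho(z''_i-z''_{7\ell}).
\end{align*}
Here $\gamma$ is the fractional part of $y_\ell+\theta-z'_\ell$, and $\delta$ is the point of $[-\ell/4,\ell/4]$ nearest to $z''_{7\ell}-x_{7\ell}$. The first stage interpolates between the gaps of $x$ and those of $y$. The second adjusts the position modulo $1$, and the third removes the accumulated displacement. Finally, let $z_i$ be the median of the three numbers
\[
x_i-\omega(x_i),\quad z'''_i,\quad x_i+\omega(x_i),\qquad\text{where}\quad
\omega(t)=\tfrac12\bigl(\min(x_0+20\ell,N)-t\bigr)_+ .
\]

Every stage produces a strictly increasing sequence. At every stage the $i$-th term depends only on the coordinates up to $x_i$, and it is locally absolutely continuous in $x_i$ with positive derivative. Also $z_i=x_i$ unless $x_0<x_i<\min(x_0+20\ell,N)$, and $|z_i-x_i|\le10\ell$. Thus $z$ extends to a triangular map.

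The second and third stages apply piecewise linear functions to the sequence, and the median is monotone and commutes with translations. Hence, within the period, corresponding ratios $r',r''',r$ of $z',z''',z$ satisfy
\begin{equation}\label{eq:ratios}
\begin{gathered}
r'''=\kappa r',\qquad\tfrac12\le\kappa\le2,\qquad|\kappa-1|\le C(1+|\delta|)/\ell,\\
\min(r''',\tfrac12)\le r\le\max(r''',\tfrac32).
\end{gathered}
\end{equation}
We have $|r-1|\le C(\phi(r)^{1/2}+\phi(r))$ and $\phi(\kappa r)=\phi(r)+\phi(\kappa)+(\kappa-1)(r-1)$. Therefore
\begin{equation}\label{eq:phi}
\phi(\kappa r)\le C\phi(r)+C(\kappa-1)^2,\qquad\tfrac12\le\kappa\le2 .
\end{equation}

\emph{The cost of the first stage.} Let $J'=J\cap[\sigma,\tau]$. By convexity,
\[
\phi\Bigl(\frac{z'(J)}{x(J)}\Bigr)=\phi\Bigl(\Bigl\langle1+\frac{u(J')}{x(J)}\Bigr\rangle\Bigr)\le\Bigl\langle\phi\Bigl(\frac{y(J')}{x(J')}\Bigr)\Bigr\rangle,
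\]
where a degenerate $J'$ contributes zero. Fix $J'$ and sum over $J\subset W$ the probability that $J\cap[\sigma,\tau]=J'$. Either the left end of $J$ is that of $J'$, or it is one of at most $10\ell$ labels and $\sigma$ takes a prescribed value. The same holds on the right, so the sum is at most $11^2$. Moreover, $\partial_iz'_i=1+\xi_i(\partial_iy_i-1)$. Thus for every $x$ the sum of $\phi(r')$ over the ratios belonging to $W$ is at most $CD_W$.

\emph{The main case.} Let $x\in\mathcal G$, and let $y$ be regular on $[0,8\ell]$. Then $|u_a-u_b|\le\ell/50$ for $a,b\in[0,8\ell]$, whence $|z'_i-x_i|\le\ell/50$. The difference $z'_i-y_i$ is constant on $[\ell,6\ell]$. Since $y_{2\ell}-y_\ell\ge\ell/2$, we have $z''_i=z'_i+\gamma$ for $i\ge2\ell$, and so
\[
\delta=\langle u_\tau-u_\sigma\rangle+\gamma .
\]
Since $x_{8\ell}-x_{7\ell}\ge\ell/2$, we have $z'''_i=x_i$ for $i\ge8\ell$. For $i\le8\ell$ we have $|z'''_i-x_i|\le\ell/20<\omega(x_i)$. Therefore $z=z'''$, and the first assertion follows.

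Each of the $\ell^2$ segments $J=[\sigma,\tau]$ satisfies $u(J)^2\le C\ell^2\phi(y(J)/x(J))$. Hence $\delta^2\le2+CD_W$, and \eqref{eq:ratios} and \eqref{eq:phi} give
\[
D_W(z)\le CD_W+C(1+\delta^2)\le CD_W+C .
\]
Put $w=z-x$. Any other non-zero term of $D(z)$ comes from a segment $J$ with $|J|\ge\ell$ that has an end in $[0,8\ell]$ modulo $N$. For such a segment $x(J)\ge|J|/2$ and $|w(J)|\le x(J)/2$. These terms therefore add up to at most $C\ell^{-1}\sum_{i=0}^{8\ell}w_i^2$. For each $a\in[-\ell,-\ell/2]$ we have $w_a=0$, so $w_i^2\le C\ell^2\phi\bigl(z([a,i])/x([a,i])\bigr)$. Averaging over $a$, we get $\ell^{-1}\sum w_i^2\le CD_W(z)$. Thus $D(z)\le CD_W+C$ in the main case.

\emph{The remaining cases.} We claim that for every $x$
\begin{equation}\label{eq:Y}
D(z)\le CD_W+CY,\qquad
Y=\ell^2+b\sum_{i:\,0\le x_i-x_0\le20\ell}\ \sum_{k\in\Z}\min\Bigl(1,\frac{\ell^2}{(x_k-x_i)^2}\Bigr),
\end{equation}
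where $b=1+\ell/\min(x_0-x_{-\ell},\,x_{9\ell}-x_{8\ell})$.

The ratios belonging to $W$ contribute at most $CD_W+C\ell^2$, by \eqref{eq:ratios} and \eqref{eq:phi}. The other derivatives $\partial_iz_i$ lie in $[\frac12,2]$ and equal $1$ unless $0\le x_i-x_0\le20\ell$. Now let $J$ be a segment that is not contained in $W$ modulo $N$, and let $r$ be its ratio. Then $r=1$ unless an end of $J$ is moved, and $|r-1|\le20\ell/x(J)$. This settles the case $x(J)\ge40\ell$. Suppose that $x(J)<40\ell$. Every gap outside $[0,7\ell]$ modulo $N$ has ratio in $[\frac12,2]$. Either $J$ consists of such gaps, or it contains $[-\ell,0]$ or $[8\ell,9\ell]$ modulo $N$. In both cases $1/(80b)\le r\le21b$, so $\phi(r)\le Cb$. This proves \eqref{eq:Y}.

On $\mathcal G$ we have $Y\le C\ell^2$. If, in addition, $y$ is not regular on $[0,8\ell]$, then \eqref{eq:star} gives $D_W\ge c\ell^2$, so $D(z)\le CD_W$. Finally, $\sE b^4\le C$ by \eqref{eq:crowd}, and \eqref{eq:count} then gives $\sE Y^2\le C\ell^4$. Hence $\sE[Y\one_{\mathcal G^c}]\le C$, and the second assertion is proved.
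\end{proof}

We deduce a H\"older inequality for blocks of labels. The argument follows the duality between such inequalities and subadditivity of entropy \cite{CC}.

\begin{corollary}\label{cor:labels}
There is $p_0=p_0(\beta)\ge1$ with the following property. Let $\nu_1,\dots,\nu_n$ be integers such that no label lies in more than $100$ of the segments $\nu_k+W$. Let $G_k$ be a Borel function of $(x_i)_{i\in\nu_k+[2\ell,6\ell]}$ with $0\le G_k\le100\ell^2$ and $G_k(x+1)=G_k(x)$. Let $\mathcal R_k$ be the event that $x$ is regular on $\nu_k+[0,8\ell]$. Then, for $N\ge2\max|\nu_k|+42\ell$,
\[
\int_0^1\sE\exp\Bigl(\frac1{p_0}\sum_k\one_{\mathcal R_k}G_k(x+t)\Bigr)dt\le C^n\prod_k\Bigl(\int_0^1\sE e^{G_k(x+t)}dt\Bigr)^{1/p_0}.
\]
\end{corollary}

\begin{proof}
Both sides are invariant under a shift of the labels, so we may assume that $2\ell\le\nu_k\le N-40\ell$. Choose $t_k$ such that $\sE e^{G_k(x+t_k)}$ does not exceed the $k$-th integral on the right. Fix $t$, let $\Phi$ be the exponent on the left, and let $y$ be the maximizer for $\Phi$ in Proposition~\ref{prop:var}. Let $z^k$ be given by Proposition~\ref{prop:loc} with $\nu=\nu_k$ and $\theta=t-t_k$. Then
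\begin{align*}
\sE\bigl[\one_{\mathcal R_k}(y)G_k(y+t)\bigr]&\le\sE G_k(z^k+t_k)+C\\
&\le\log\sE e^{G_k(x+t_k)}+C_0\,\sE D_{\nu_k+W}(y)+C,
\end{align*}
where the second line uses Proposition~\ref{prop:var} again. Sum over $k$ and divide by $p_0=100C_0$. Since $\sum_kD_{\nu_k+W}(y)\le100D(y)$ and $\log\sE e^\Phi=\sE[\Phi(y)-D(y)]$, the corollary follows.
\end{proof}

\section{Conclusion of the proof of Theorem~\ref{thm:dec}}\label{sec:dec}

The labels of the particles in $I_k$ are random. We show that fixing them approximately costs only a constant factor per interval.

Put $L=n\ell$ and work under $\Prob^{(N)}$ with $N\ge100L$. Write $\bar x_i=\bar x_i^{\,\ell}$, and enumerate $X$ so that $\bar x_{-1}<0\le\bar x_0$. Then $x_{-1}<0\le x_{\ell-1}$. By \eqref{eq:Campbell}, the law of the gaps has density
\[
\zeta=\bar x_0-\bar x_{-1}=(x_{\ell-1}-x_{-1})/\ell
\]
with respect to $\sP$. All moments of $\zeta$ are bounded. Set
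\[
m_j=\lfloor\bar x_{j\ell}\rfloor,\qquad m=(m_{-1},\dots,m_{5n}).
\]
An index $k\in\{0,\dots,n-1\}$ is \emph{attached} to $j\in\{-1,\dots,5n-1\}$ if $m_j\le k\ell<m_{j+1}$; we then put $\nu_k=(j-2)\ell$. We call $k$ \emph{good} if it is attached to some $j$ and $x$ is regular on $\nu_k+[0,8\ell]$. Otherwise $k$ is \emph{bad}.

\begin{lemma}\label{lem:bad}
The sum $\Sigma=\sum_{k\ \mathrm{bad}}(\ell+\#_{I_k})^2$ satisfies $\E^{(N)}e^{c\Sigma}\le C^n$.
\end{lemma}

\begin{proof}
Let $\Gamma_\eps$ be the number of $\eps$-distorted segments $[i,i+t]$ with $t\le N$ and $|i|\le20(L+t)$. Each class modulo $N$ is counted a bounded number of times. A segment that is $\eps$-distorted for $z$ either is $\eps/2$-distorted for $x$ or contributes at least $c$ to $D(z)$. Hence $\Gamma_\eps(z)\le\Gamma_{\eps/2}(x)+CD(z)$. By \eqref{eq:LLN}, $\sE\Gamma_{\eps/2}\le CLe^{-c\ell}\le Cn$. Proposition~\ref{prop:var} gives $\sE e^{c\Gamma_\eps}\le C^n$. By the Cauchy--Schwarz inequality, the same holds under $\Prob^{(N)}$ with a smaller $c$. It remains to check that $\Sigma\le C\Gamma_\eps$.

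Let $M=\#_{[0,L]}$. Suppose first that $M\ge4L$. Every segment with $|J|\ge M/2$ whose end particles lie in $[0,L]$ is counted in $\Gamma_\eps$. Thus $\Gamma_\eps\ge cM^2\ge c\Sigma$.

Now let $M<4L$. Then $x_{5L}>L$, so every $k$ is attached to some $j$. If $\#_{I_k}\ge4\ell$, the same argument finds $c\#_{I_k}^2$ distorted segments with end particles in $I_k$. So it suffices to bound $\ell^2$ times the number of bad indices. Suppose that $a\ge1$ bad indices are attached to $j$.

If $a\le20$, then \eqref{eq:star} provides $\eps^2\ell^2$ distorted segments in $(j-2)\ell+W$. If $a>20$, then
\[
x_{(j+2)\ell}-x_{j\ell}\ge\bar x_{(j+1)\ell}-\bar x_{j\ell}\ge(a-1)\ell-1 ,
\]
so all segments with left end in $((j-1)\ell,j\ell]$ and $3\ell\le|J|\le a\ell/2$ are distorted. In both cases we have found $ca\ell^2$ segments counted in $\Gamma_\eps$. Each segment is used for a bounded number of values of $j$, and the claim follows.
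\end{proof}

\begin{lemma}\label{lem:coarse}
The distribution $\pi$ of the vector $m$ satisfies $\sum_m\pi(m)^{1/2}\le C^n$.
\end{lemma}

\begin{proof}
Let $d_j=\bar x_{(j+1)\ell}-\bar x_{j\ell}-\ell$ and $W_j=[j\ell,(j+2)\ell]$. For a triangular map $z$, the difference $d_j(z)-d_j(x)$ is the average of $z(J)-x(J)$ over $\ell^2$ segments in $W_j$. Using $|r-1|\le C(\phi(r)^{1/2}+\phi(r))$ and the Cauchy--Schwarz inequality, we get
\[
|d_j(z)-d_j(x)|\le C\ell^{-1}x(W_j)\bigl(1+D_j\bigr),
\]
where $D_j$ is the part of $D(z)$ coming from the segments in $W_j$. Consequently,
\[
4\log(2+|d_j(z)|)\le4\log\bigl(2+|d_j(x)|+C\ell^{-1}x(W_j)\bigr)+\tfrac13D_j+C .
\]
The first term on the right has bounded expectation by \eqref{eq:BL}, and $\sum_jD_j\le3D(z)$. Proposition~\ref{prop:var} gives $\sE\prod_j(2+|d_j|)^4\le C^n$. Since $0\le m_0\le\zeta$,
\[
\sum_m\pi(m)(1+m_0)^2\prod_j\bigl(1+|m_{j+1}-m_j-\ell|\bigr)^2\le\sE\Bigl[(1+\zeta)^3\prod_j(2+|d_j|)^2\Bigr]\le C^n .
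\]
One more application of the Cauchy--Schwarz inequality completes the proof.
\end{proof}

Fix a value of $m$, and let
\[
Z(m)=\E^{(N)}\Bigl[\one_m\exp\Bigl(\frac1{p_0}\sum_{k\ \mathrm{good}}H_k\Bigr)\Bigr],
\]
where $\one_m$ is the indicator of that value. A good index must be attached to a $j$ with $m_{j+1}-m_j\le2\ell$. We consider only such indices $k$; there are at most two for each $j$. If $x$ is regular on $[j\ell,(j+4)\ell]=\nu_k+[2\ell,6\ell]$, put
\[
G_k(x)=H_k\bigl(\{x_i-\lfloor\bar x_{j\ell}\rfloor+m_j:\ j\ell\le i\le(j+4)\ell\}\bigr),
\]
and put $G_k(x)=0$ otherwise. These functions satisfy the assumptions of Corollary~\ref{cor:labels}. Suppose that $x$ is regular on this segment and $\lfloor\bar x_{j\ell}\rfloor=m_j$. Since $m_j\le k\ell<m_j+2\ell$, we have $I_k\subset(x_{j\ell},x_{(j+4)\ell})$, and so $G_k(x)=H_k(x)$.

The condition $\lfloor\bar x_0+t\rfloor=m_0$ confines $t$ to an interval of length one. By \eqref{eq:Campbell} and periodicity, $Z(m)$ is therefore at most the left-hand side in Corollary~\ref{cor:labels}. In the same way,
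\[
\int_0^1\sE e^{G_k(x+t)}dt\le1+\E^{(N)}\bigl[\mathfrak n\,e^{H_k}\bigr].
\]
Here $\mathfrak n$ counts the labels $i$ such that $\lfloor\bar x_i\rfloor=m_j$ and $x$ is regular on $[i,i+4\ell]$. For such labels $\bar x_{i+1}-\bar x_i\ge0.99$, so $\mathfrak n\le2$. We conclude that $Z(m)\le C^n\prod_k(\E^{(N)}e^{H_k})^{1/p_0}$. By Lemma~\ref{lem:coarse},
\[
\E^{(N)}\exp\Bigl(\frac1{2p_0}\sum_{k\ \mathrm{good}}H_k\Bigr)\le\sum_m\pi(m)^{1/2}Z(m)^{1/2}\le C^n\prod_k\bigl(\E^{(N)}e^{H_k}\bigr)^{1/(2p_0)} .
\]
Together with Lemma~\ref{lem:bad} and H\"older's inequality, this proves the inequality of Theorem~\ref{thm:dec} for $\Prob^{(N)}$, with $p$ large enough.

If the $H_k$ are bounded continuous functions of $X\cap I_k$, we may let $N\to\infty$. A bounded Borel $H_k$ is a $\Prob_\beta$-almost sure limit of uniformly bounded continuous ones, which can be truncated to $[0,(\ell+\#_{I_k})^2]$. Monotone convergence then removes the boundedness. Finally, for $\ell<\ell_0$, join the intervals into groups of $\ell_0$, apply the result to the averages of the $H_k$ over the groups, and use H\"older's inequality within each group. This replaces $p$ by $p\ell_0$. Theorem~\ref{thm:dec} is proved.\qed

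\section{From variances to exponential moments}\label{sec:boot}

Let $R$ be a positive integer and $\Delta_k=[k-R,k+R]$.

\begin{proposition}\label{prop:boot}
For $0\le k<L$ let $F_k$ be a Borel function of $X\cap\Delta_k$ with $|F_k|\le(1+\#_{\Delta_k})^2$. For a set $A$ of consecutive indices put $F_A=\sum_{k\in A}(F_k-\E F_k)$. Let $v\colon[1,\infty)\to[1,\infty)$ be such that $v(\ell)/\ell$ is non-decreasing, and assume that $\E F_A^2\le v(|A|)$ for all non-empty $A$. Then for all $\ell\ge1$ and $|\lambda|\le c\,v(\ell)^{-1/2}$ we have
\[
\log\E\exp\Bigl(\lambda\sum_{k=0}^{L-1}(F_k-\E F_k)\Bigr)\le CL/\ell .
\]
The constants depend only on $\beta$ and $R$.
\end{proposition}

\begin{proof}
For a small $\eta>0$ and an integer $\ell\ge2R$ consider the statement
\begin{equation}\label{eq:P}
\E\exp\bigl(\eta|F_A|/v(\ell)^{1/2}\bigr)\le2\quad\text{whenever }|A|\le\ell .
\end{equation}
Such an $F_A$ depends only on the particles in an interval $I$ of length $2\ell$, and $\eta|F_A|\le(2\ell+\#_I)^2$ if $\eta$ is small. Split a longer set of indices into pieces of $\ell$ consecutive ones. Apply Theorem~\ref{thm:dec} separately to the even and to the odd pieces, and use the Cauchy--Schwarz inequality. We see that \eqref{eq:P} implies
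\begin{equation}\label{eq:Pn}
\E\exp\Bigl(\frac{\eta|F_A|}{2p\,v(\ell)^{1/2}}\Bigr)\le C_1^n\quad\text{whenever }|A|\le n\ell ,
\end{equation}
where $C_1$ depends only on $\beta$.

Fix an integer $K\ge16p^2$. Assume \eqref{eq:P}, let $|A|\le K\ell$, and put $Y=\eta|F_A|/v(K\ell)^{1/2}$. Since $v(K\ell)\ge Kv(\ell)$, inequality \eqref{eq:Pn} gives $\E e^{2Y}\le C_1^K$. By assumption, $\E Y^2\le\eta^2$. Therefore
\[
\E e^Y\le1+\E Ye^Y\le1+\eta\,C_1^{K/2}\le2
\]
if $\eta$ is small. So \eqref{eq:P} passes from $\ell$ to $K\ell$ with the same $\eta$. It holds for $\ell=2R$ and small $\eta$ by Lemma~\ref{lem:crude}. Hence \eqref{eq:Pn} holds for all $\ell=2RK^j$.

For $2R\le\ell\le L$, apply \eqref{eq:Pn} at the largest of these scales that does not exceed $\ell$. For $\ell<2R$, use Lemma~\ref{lem:crude}. Finally, let $\ell>L$. The case $\ell=L$ shows that the full centred sum, divided by $v(L)^{1/2}$, has a bounded exponential moment. After decreasing $c$, the left-hand side in the proposition is thus at most
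\[
C\lambda^2v(L)\le C\lambda^2v(\ell)L/\ell\le CL/\ell.\qedhere
\]
\end{proof}

\section{Estimates of the variance and conclusion of the proof of Theorem~\ref{thm:main}}\label{sec:variance}

\begin{proposition}\label{prop:variance}
For $\bS\in\mathcal A(L,R)$ we have $\Var\bS\le Cv_\beta(L)$.
\end{proposition}

For $\bS_f$ this follows from \eqref{eq:two-point}. For $\bS_q$ we use the representation of Killip and Stoiciu \cite{KS}. Let $B$ be a complex Brownian motion with standard real and imaginary parts, and let
\begin{equation}\label{eq:KS}
d\alpha_s(x)=2\pi x\,ds+\frac2{\sqrt{\beta s}}\operatorname{Im}\bigl((e^{\ii\alpha_s(x)}-1)\,dB_s\bigr),\qquad\alpha_0(x)=0 .
\end{equation}
We need the following known facts.
\begin{itemize}
\item The function $\alpha_s(\cdot)$ is analytic and strictly increasing. For $x>0$, the process $\alpha_s(x)$ is the increasing limit of the solutions started from zero at positive times, and $\alpha_s(x)$ has the law of $\alpha_1(sx)$. See \cite[Proposition 7]{QV}, with $s=e^{\beta u/4}$.
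\item If $\eta$ is uniform on $[0,2\pi)$ and independent of $B$, then $X=\{x:\alpha_1(x)+\eta\in2\pi\Z\}$ has law $\Prob_\beta$ \cite{KS}.
\item Given $X$, the weights $w_x=2\pi/\alpha_1'(x)$, $x\in X$, are independent gamma variables with mean $1$ and variance $2/\beta$ \cite[Proposition 3 and Lemma 17]{VVPalm}. The phase function used there is identified with $\alpha_1$ in \cite{VVzeta}.
\end{itemize}

Fix $\delta_1\ne2/\beta$ with $\frac12<\delta_1<\min(1,\frac12+\frac\beta4)$. We claim that $A_s=\alpha_s(2R)$ satisfies
\begin{equation}\label{eq:A}
\bigl\|A_s\,(1+A_s+\log(1/s))^2\bigr\|_2\le Cs^{\delta_1},\qquad0<s\le1 .
\end{equation}
Choose $\kappa$ with $2\delta_1<\kappa<\min(2,1+\beta/2)$. For a solution started from zero at a positive time, It\^o's formula gives
\[
\frac d{ds}\|A_s\|_\kappa\le4\pi R+\frac{2(\kappa-1)}{\beta s}\|A_s\|_\kappa .
\]
Since $2(\kappa-1)/\beta<1$, we get $\|A_s\|_\kappa\le Cs$, and this bound passes to the limit. All moments of $A_s$ are bounded uniformly in $s\le1$, because $\alpha_1(2Rs)\le2\pi(1+\#_{[0,2R]})$. By H\"older's inequality, every moment of $A_s$ of order at least $2$ is $O(s^{\kappa'})$ for each $\kappa'<\kappa$. This proves \eqref{eq:A}.

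We now put \eqref{eq:KS} into a form without a distinguished origin. Let $s_0\in(\frac1{2L},\frac1L]$ be a power of $2$, let $\eta_0$ be uniform on $[0,2\pi)$ and independent of $B$, and for $s\ge s_0$ set
\[
\psi_s(x)=\eta_0+\alpha_s(x)+\int_{s_0}^s\frac2{\sqrt{\beta t}}\operatorname{Im}dB_t .
\]
Modulo $2\pi$, the angle $\eta=\psi_1(0)$ is uniform and independent of $B$. So $X=\psi_1^{-1}(2\pi\Z)$ has law $\Prob_\beta$. In terms of the Brownian motion $dZ_s=e^{-\ii\psi_s(0)}dB_s$,
\begin{equation}\label{eq:psi}
d\psi_s(x)=2\pi x\,ds+\frac2{\sqrt{\beta s}}\operatorname{Im}\bigl(e^{\ii\psi_s(x)}dZ_s\bigr).
\end{equation}
By rotation invariance of Brownian motion, the increment of $\psi_s$ over $\Delta_k$ has the law of $A_s$. Below, $\osc$ denotes the difference between the maximum and the minimum.

\begin{lemma}\label{lem:mode}
Let $m\in\Z$. For $0\le k<L$ let $x_{k,1}<\dots<x_{k,d}$ be points of $\Delta_k$. Let $h_k\colon\R^d\to\mathbb C$ be smooth, with derivatives of polynomial growth, and suppose that
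\[
h_k(\psi+t)=e^{\ii mt}h_k(\psi)\quad(t\in\R),\qquad|h_k|+d\max_j|\partial_jh_k|\le(1+\osc\psi)^2 .
\]
Then the variance of $\sum_kh_k\bigl(\psi_1(x_{k,1}),\dots,\psi_1(x_{k,d})\bigr)$ is at most $C(1+m^2)v_\beta(L)$. If $m=0$, it is at most $CL$. The constant does not depend on $d$ or $m$.
\end{lemma}

\begin{proof}
For the moment fix $k$, and regard $\psi_s$ as the vector with coordinates $\psi^j_s=\psi_s(x_{k,j})$. Its generator is
\[
\mathcal L_s=2\pi\sum_jx_{k,j}\partial_j+\frac1{\beta s}(V_+V_-+V_-V_+),\qquad V_\pm=\sum_je^{\pm\ii\psi^j}\partial_j .
\]
The function $u_k(s,\psi)=\E[h_k(\psi_1)\mid\psi_s=\psi]$ is smooth. It satisfies $(\partial_s+\mathcal L_s)u_k=0$ and $u_k(s,\psi+t)=e^{\ii mt}u_k(s,\psi)$.

\emph{Step 1: a single term.} Equation \eqref{eq:psi} preserves the order of the coordinates, and each coordinate depends only on its own initial value. The derivative $\partial\psi_1^j/\partial\psi^j_s$ is a stochastic exponential of mean one. Under the original measure, and also after the change of measure by this density, $\psi_t^d-\psi_t^1$ has drift and quadratic variation density bounded by $C/t$. Thus for non-decreasing vectors $\psi$
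\begin{equation}\label{eq:grad}
|u_k|+d\max_j|\partial_ju_k|\le C\bigl(1+\osc\psi+\log(1/s)\bigr)^2 .
\end{equation}
Join $\psi_s$ to the constant vector $(\psi_s^1,\dots,\psi_s^1)$ by a straight line. By \eqref{eq:A} and \eqref{eq:grad},
\begin{equation}\label{eq:flat}
\bigl\|u_k(s,\psi_s)-e^{\ii m\psi_s^1}u_k(s,0)\bigr\|_2\le Cs^{\delta_1}.
\end{equation}
The same bound holds for the solution started from the zero vector at time $s/2$. For that solution $\psi^1_s$ is Gaussian with variance $(4/\beta)\log2$, so
\[
|u_k(s/2,0)|\le2^{-2m^2/\beta}|u_k(s,0)|+Cs^{\delta_1}.
\]
Put $\delta=\min(2/\beta,\delta_1)$ if $m\ne0$, and $\delta=\delta_1$ if $m=0$. For $m\ne0$, iteration gives $|u_k(s,0)|\le Cs^\delta$ at dyadic times. By \eqref{eq:flat}, in both cases the martingale $M_k(s)=u_k(s,\psi_s)-\E h_k(\psi_1)$ satisfies
\begin{equation}\label{eq:M}
\|M_k(s)\|_2\le Cs^\delta,\qquad s_0\le s\le1 .
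\end{equation}
Its differential is
\begin{equation}\label{eq:dM}
dM_k=\frac1{\ii\sqrt{\beta s}}\bigl(V_+u_k\,dZ-V_-u_k\,d\bar Z\bigr).
\end{equation}

\emph{Step 2: almost orthogonality.} We show that $V_+u_k$ oscillates in time with frequency close to $2\pi k$. For $T=\sum_j\partial_j$ we have $[V_+,V_-]=-2\ii T$, $[T,V_+]=\ii V_+$ and $Tu_k=\ii mu_k$. Hence
\[
(\partial_s+\mathcal L_s)V_+u_k=2\pi\ii\sum_jx_{k,j}e^{\ii\psi^j}\partial_ju_k-\frac{2(2m+1)}{\beta s}V_+u_k .
\]
Recall that $|x_{k,j}-k|\le R$. By \eqref{eq:grad}, the process $U_k(s)=e^{-2\pi\ii ks}V_+u_k(s,\psi_s)$ is a martingale plus a drift $b_k(s)\,ds$, where
\[
|b_k(s)|\le C(1+|m|)|U_k(s)|/s+C\bigl(1+\osc\psi_s+\log(1/s)\bigr)^2 .
\]

Write $\|U(s)\|^2=\sum_k\E|U_k(s)|^2$, and define $\|b(s)\|$ similarly. Let $a\in[s_0,\frac14]$ be a power of $2$. By \eqref{eq:M}, \eqref{eq:dM} and the It\^o isometry,
\[
\int_a^{4a}\|U(s)\|^2\frac{ds}s\le CLa^{2\delta}.
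\]
So there is $t\in[2a,4a]$ such that
\begin{equation}\label{eq:t}
\|U(t)\|+\int_a^t\|b(r)\|\,dr\le C(1+|m|)L^{1/2}a^\delta .
\end{equation}
For $a=\frac12$ this holds with $t=1$, by \eqref{eq:grad}. For $s\in[a,2a]$ we have, with $(\mathcal F_s)$ the filtration generated by $\eta_0$ and $B$,
\[
\sum_kV_+u_k(s,\psi_s)=\E\Bigl[\sum_ke^{2\pi\ii ks}\Bigl(U_k(t)-\int_s^tb_k(r)\,dr\Bigr)\Bigm|\mathcal F_s\Bigr].
\]
Apply Jensen's and Minkowski's inequalities, and then Parseval's identity in $s\in[0,1]$. The norm of this sum in $L^2(d\Prob\times ds)$, $s\in[a,2a]$, is at most the left-hand side of \eqref{eq:t}. Complex conjugation gives the same bound for $V_-$.

By \eqref{eq:M} at time $s_0$ and by \eqref{eq:dM}, the variance in question is therefore at most
\[
CL^2s_0^{2\delta}+C(1+m^2)L\sum_{a}a^{2\delta-1},
\]
where $a$ runs over the powers of $2$ in $[s_0,\frac12]$. If $\beta<4$ or $m=0$, then $\delta>\frac12$. Otherwise $\delta=2/\beta$. The lemma follows.
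\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:variance}]
First let $q$ be as in the definition of $\mathcal A(L,R)$, but only with bounded $C^1$ norm. For fixed $\alpha_1$ the functional $\bS_q$ is a periodic function of $\eta$. Let $\bS_q^{(m)}$ be the $m$-th term of its Fourier series. These terms are orthogonal, and they have mean zero for $m\ne0$. We prove two estimates:
\begin{gather}
\Var\bS_q^{(0)}\le CL,\qquad\|\bS_q^{(m)}\|_2\le C|m|\,v_\beta(L)^{1/2}\quad(m\ne0),\label{eq:modes}\\
\bigl\|2\pi\ii m\,\bS_q^{(m)}+\bS_{q'}^{(m)}\bigr\|_2\le CL^{1/2},\qquad\text{where }q'=\partial_xq+\partial_yq .\label{eq:shift}
\end{gather}

For \eqref{eq:modes}, use a partition of unity to write $q=\sum q_k$, with $q_k$ supported in $\Delta_k^2$ after an increase of $R$. For a bounded measurable function $\psi$ on $\Delta_k$ put
\[
\psi^*(\theta)=k-R+\mathrm{Leb}\{x\in\Delta_k:\psi(x)<\theta\}.
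\]
For increasing $\psi$ this is the inverse function. Define
\[
h_k(\psi)=\frac1{2\pi}\int_0^{2\pi}e^{-\ii mt}\sum_{j,j'\in\Z}q_k\bigl(\psi^*(2\pi j-t),\psi^*(2\pi j'-t)\bigr)\,dt .
\]
Then $\bS_q^{(m)}=\sum_kh_k(\psi_1)$, $h_k(\psi+t)=e^{\ii mt}h_k(\psi)$ and $|h_k(\psi)|\le C(1+\osc\psi)^2$. As in the proof of \cite[Proposition 2.5]{KS}, we have $\int_\R|\psi^*-\tilde\psi^*|\le\int_{\Delta_k}|\psi-\tilde\psi|$. Changing the arguments of $q_k$ one at a time, we get
\[
|h_k(\psi)-h_k(\tilde\psi)|\le C(1+\osc\psi+\osc\tilde\psi)\int_{\Delta_k}|\psi-\tilde\psi| .
\]
Restrict $h_k$ to step functions with $d$ equal steps, and convolve with a smooth probability density supported in $[-1/d,1/d]^d$. Up to a constant factor, the result satisfies the assumptions of Lemma~\ref{lem:mode}. Take the points $x_{k,j}$ to be the left ends of the steps. As $d\to\infty$, these approximations converge to $h_k(\psi_1)$ in $L^2$, and \eqref{eq:modes} follows.

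For \eqref{eq:shift}, note that as $\eta$ increases, the particle $x$ moves with velocity $-w_x/2\pi$. Let $\nabla_x\bS_q$ be the derivative of $\bS_q$ in the position of this particle. Then $\sum_x\nabla_x\bS_q=\bS_{q'}$, so
\[
2\pi\,\partial_\eta\bS_q+\bS_{q'}=-\sum_{x\in X}(w_x-1)\nabla_x\bS_q .
\]
The second moment of the right-hand side equals $(2/\beta)\E\sum_x(\nabla_x\bS_q)^2\le CL$. Taking the $m$-th Fourier term gives \eqref{eq:shift}.

Now let $q\in C^3$. Apply \eqref{eq:shift} to $q$ and to $q'$, and \eqref{eq:modes} to $q''$. For $m\neq0$ we obtain
\[
\|\bS_q^{(m)}\|_2\le m^{-2}\|\bS_{q''}^{(m)}\|_2+CL^{1/2}/|m|\le Cv_\beta(L)^{1/2}/|m| .
\]
The squares are summable over $m$, and the proposition is proved.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\chi$ be a smooth function supported in $[-1,1]$ with $\sum_k\chi(x-k)=1$. Let $F_k$ be the functional given by $\chi(x-k)f(x)$ and $\chi(x-k)q(x,y)$. Then $\bS=\sum F_k$, and $O(L)$ of the terms are non-zero. By stationarity and Proposition~\ref{prop:variance}, a sum of $\ell$ consecutive terms has variance at most $Cv_\beta(\ell)$. So, after division by a constant and an increase of $R$, Proposition~\ref{prop:boot} applies with $v=v_\beta$. For small $\lambda$ choose $\ell$ with $|\lambda|=c\,v_\beta(\ell)^{-1/2}$; then $1/\ell\le C\Theta_\beta(|\lambda|)$. For all other $\lambda$ the theorem follows from Lemma~\ref{lem:crude}, because $|\bS|\le C\sum_{0\le k\le L}\#_{[k,k+1]}^2$.
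\end{proof}

\section{The case of a translation-invariant pair potential}

The statistics of pair correlation do not feel the transition at $\beta=4$.

\begin{proposition}\label{prop:TI}
Let $g\in C^1(\R)$ have compact support, and let
\[
\bS=\sum_{x,y\in X\cap[0,L]}g(x-y).
\]
Then \eqref{eq:subP} holds for every $\beta>0$, with $C$ depending only on $\beta$ and $g$.
\end{proposition}

\begin{proof}
Let $F_k=\sum_{x,y\in X\cap[0,L]}\chi(x-k)g(x-y)$. For all but boundedly many of the non-zero terms, the restriction to $[0,L]$ has no effect. Hence a sum of $\ell$ consecutive terms differs by a variable bounded in $L^2$ from $\bS_q$, where
\[
q(x,y)=g(x-y)\sum_{k\in A}\chi(x-k)
\]
and $A$ is a set of at most $\ell$ consecutive indices. The function $q'$ vanishes except near the two ends of $A$, so $\|\bS_{q'}\|_2\le C$. By \eqref{eq:shift}, $\|\bS_q^{(m)}\|_2\le C\ell^{1/2}/|m|$ for $m\ne0$. Together with the first estimate in \eqref{eq:modes}, this gives $\Var\bS_q\le C\ell$. Apply Proposition~\ref{prop:boot} with $v(\ell)=\ell$, and Lemma~\ref{lem:crude}.
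\end{proof}

\section{The case of the symplectic sine-process}

For $\beta=4$ we can treat bounded Borel functions of pairs, as in \cite{Buf}.

\begin{proposition}\label{prop:sympl}
For $\beta=4$, Theorem~\ref{thm:main} remains true if the condition on the derivatives of $q$ is replaced by the requirement that $q$ is Borel and $|q|\le1$.
\end{proposition}

\begin{proof}
After a dilation, the correlation functions are Pfaffians of a $2\times2$ kernel whose entries are constant multiples of $S$, $S'$ and $\int_0^tS$, evaluated at $t=x-y$, where $S(t)=\sin\pi t/\pi t$; see \cite{Buf}. Take two groups of at most two points each, with the second group at distance $r\ge1$ to the right of the first. Since $\int_0^tS=\frac12\operatorname{sgn}t+O(1/|t|)$, the block of the matrix that joins the groups is $Q+O(1/r)$, where $Q$ has rank one.

If this block is replaced by $tQ$, the Pfaffian is an affine function of $t$. It is also even in $t$, since the diagonal blocks have even size. So it does not depend on $t$, and the correlation function factorizes up to $O(1/r)$. The terms $F_k$ from the proof of Theorem~\ref{thm:main} thus satisfy
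\[
|\operatorname{Cov}(F_j,F_k)|\le C/(1+|j-k|).
\]
Sums of $\ell$ consecutive terms have variance at most $Cv_4(\ell)$, and the rest of that proof is unchanged.
\end{proof}

\section{The case of a periodic potential}

We now prove Theorem~\ref{thm:sharp}. Write $\bS=\sum_{x\in X\cap[0,L]}\cos2\pi x$.

We use a standard change of variables; see \cite{AS} for a similar entropy estimate. Let $w$ be a smooth function supported in an interval $I\subset[0,L]$ of length at least $1$. Suppose that $|w|\le a$ and $|w'|\le a/r\le\frac12$, where $r\ge1$. Extend $w$ with period $N>L$. The computation of Section~\ref{sec:var}, now with all $N$ particles of a period moving, gives
\begin{equation}\label{eq:change}
\E^{(N)}G(X)=\E^{(N)}\bigl[G(X+w(X))\,e^{-D_w-\mathcal N_w}\bigr].
\end{equation}
Here $\mathcal N_w$ is linear in $w$, and
\begin{equation}\label{eq:Dw}
0\le D_w\le Ca^2\sum_{x\in X\cap I}\sum_{y\in X}\min(r^{-2},|x-y|^{-2}).
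\end{equation}
By \eqref{eq:count}, the right-hand side has expectation at most $Ca^2|I|/r$. Apply \eqref{eq:change} to $G=1$ and $tw$, and expand to second order in $t$. We obtain
\[
\E^{(N)}\mathcal N_w=0,\qquad\E^{(N)}\mathcal N_w^2\le Ca^2|I|/r.
\]
The passages to the limit $N\to\infty$ below are justified by \eqref{eq:count}.

First take $w(x)=-b\lambda\sin2\pi x$, cut off smoothly near $0$ and $L$, where $b>0$ is a small constant. By \eqref{eq:change} and Jensen's inequality,
\[
\log\E e^{\lambda\bS}\ge\lambda\int_0^L\cos2\pi(x+w(x))\,dx-Cb^2\lambda^2L\ge(\pi b-Cb^2)\lambda^2L-C .
\]
This proves the theorem for $\beta<4$, and for any $\beta$ when $\lambda$ is bounded away from zero.

Now let $\beta\ge4$, and let $\lambda$ be small. For an integer $\ell$ put $Y_\ell=\sum_{x\in X\cap[0,\ell]}\cos2\pi x$. Then $\E Y_\ell=0$. By \eqref{eq:two-point}, for large $\ell$,
\[
\E Y_\ell^2=\int_0^\ell(\ell-t)\cos(2\pi t)\,(\rho_2(t)-1)\,dt+O(\ell)\ge c\,v_\beta(\ell).
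\]
Proposition~\ref{prop:boot} with $L=\ell$ gives $\E Y_\ell^4\le Cv_\beta(\ell)^2$. By H\"older's inequality,
\begin{equation}\label{eq:L1}
\E|Y_\ell|\ge c\,v_\beta(\ell)^{1/2}.
\end{equation}

Let $\ell=Kr$, where $K\ge4$ and $r\ge2$ are integers. Put $n=\lfloor L/\ell\rfloor$ and $I_j=[j\ell,(j+1)\ell]$. Choose a smooth $w_j$ supported in $I_j$, with $0\le w_j\le\frac12$ and $|w_j'|\le1/r$, which equals $\frac12$ at distance at least $r$ from the ends of $I_j$. For $e\in\{0,1\}$ set
\[
Y_j^e=\sum_{x\in X\cap I_j}\cos2\pi\bigl(x+e\,w_j(x)\bigr).
\]
Since $\int|w_j'|\le2$, we have $|\E Y_j^e|\le C$. The difference $Y_j^0-Y_j^1$ is the sum of a copy of $2Y_{\ell-2r}$ and of the contributions of the two end intervals. By Proposition~\ref{prop:variance}, these contributions have $L^2$ norm at most $Cv_\beta(r)^{1/2}\le C(v_\beta(\ell)/K)^{1/2}$. We fix $K$ so large that \eqref{eq:L1} gives $\E|Y_j^0-Y_j^1|\ge c\,v_\beta(\ell)^{1/2}$. Then
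\[
\E\max_e\lambda Y_j^e\ge c|\lambda|\,v_\beta(\ell)^{1/2}-C .
\]

Apply \eqref{eq:change} with $G=e^{\lambda\bS}$ to each of the $2^n$ functions $w=\sum_{j<n}e_jw_j$, and add the results. For each configuration keep only a term in which every $\lambda Y_j^{e_j}$ is maximal. The bound \eqref{eq:Dw} does not depend on the $e_j$, and $|\mathcal N_w|\le\sum_j|\mathcal N_{w_j}|$. Both bounds have expectation at most $Cn$. Jensen's inequality gives
\[
n\log2+\log\E e^{\lambda\bS}\ge n\bigl(c|\lambda|\,v_\beta(\ell)^{1/2}-C\bigr)-C .
\]
Take the least $r$ for which the expression in parentheses is at least $1$. Then $1/\ell\asymp\Theta_\beta(|\lambda|)$, and the lower limit in Theorem~\ref{thm:sharp} is at least $(1-\log2)/\ell$.\qed

\section{Concluding remarks}

For $\beta\ge4$ the factor $C^n$ in Theorem~\ref{thm:dec} cannot be removed. Without it, a second-order expansion would give $\Var\sum H_k\le p\sum\Var H_k$. Take $\ell=1$, and let $H_k$ be the sum over $X\cap I_k$ of $1+\cos2\pi x$, and then of $1$. We would obtain $\E Y_n^2\le Cn$, contrary to \eqref{eq:L1}.

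The smoothness of $q$ enters only through Proposition~\ref{prop:variance}. For general $\beta$ we have not proved the variance bound for Borel $q$. By Proposition~\ref{prop:boot}, that bound is all that is needed to extend Theorem~\ref{thm:main} to such functions. Sharpness has been shown on a one-particle functional, and we have not proved it separately for functions $q$ that vanish on the diagonal.

For $\beta>4$ one expects that the free energy in the potential $\lambda\cos2\pi x$, divided by $|\lambda|^{\beta/(\beta-2)}$, converges as $\lambda\to0$ to a constant given by the boundary sine-Gordon model. For $2<\beta<4$ the same power should appear as a singular correction to the quadratic term. Our estimates lose a constant factor per block and do not decide these questions.

\end{document}
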